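# When Is Representation Fine-tuning a Weight Update? The Exact LoRA Rank of ReFT in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) edits the weights of a language model, while representation fine-tuning (ReFT) edits its hidden states. The two have been unified by viewing ReFT as LoRA on an identity matrix, but that matrix is not a weight of the model. In this work, we determine when a ReFT is an actual weight update of a Llama-type Transformer, and at what rank. For almost every pre-trained model, an invertible bias-free ReFT is reproduced by some Transformer of this type, of any size, if and only if all its interventions are orthogonal. For orthogonal interventions of rank $r$ at $L$ layers of a wide model, we characterize all feasible LoRA ranks. The smallest uniform rank is generically $\lceil r(L-1)/2\rceil$. For small interventions, we also determine the least loss that LoRA can reach, up to model-dependent constants and with no bound on the adapter norms.

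## 1. Introduction

LoRA [6] and ReFT [13] adapt a frozen large language model through a few low-rank matrices. Jiang et al. [7] observed that a bias-free intervention $h\mapsto(I+BA)h$ is the LoRA formula $W_0+BA$ with $W_0=I$. They accordingly analyzed both methods as one meta-algorithm, MeFT, with a single rank $r$.

This unifies the update rules but does not compare the resulting models. An intervention acts on the whole residual stream, including the skip connection, where a Transformer has no weight. Later work compares the two methods for one matrix or one block [1, 9], and the merge calculus of [9] explicitly leaves whole networks outside its scope. We therefore ask: *if a model is fine-tuned by rank-$r$ ReFT, which LoRA rank, if any, gives the same model?*

**Contributions.** We answer this question for Transformers with RMSNorm, attention and SwiGLU layers, the architecture used in the experiments of [7].

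a) A ReFT can be merged into weights exactly when it is orthogonal. Conversely, some rank-one LoRA updates cannot be reproduced by ReFT of any rank.

b) We find every rank profile with which LoRA reproduces an orthogonal ReFT. The cost grows linearly with depth.

c) We prove matching upper and lower bounds on the optimal loss when exact merging fails.

All proofs are in the Appendix.

## 2. Preliminaries and Problem Formulation

**Transformer.** The model has $L$ blocks, hidden width $d\ge2$, MLP width $m$ and vocabulary size $v\ge d$. Its input is a sequence of arbitrary vectors $x\in\mathbb R^v$ (soft tokens), embedded as $h=Ex$. Let
$$N(h)=h/\sqrt{\|h\|^2+\varepsilon},\quad \varepsilon>0,\qquad \phi(z)=z/(1+e^{-z}).$$
Normalization gains are folded into the matrices that follow them. Block $l$ performs
$$h\leftarrow h+\mathrm{Att}_l(N(h)),\qquad h\leftarrow h+D_l\big[\phi(G_lN(h))\odot U_lN(h)\big],\tag{1}$$
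with $G_l,U_l\in\mathbb R^{m\times d}$ and $D_l\in\mathbb R^{d\times m}$. The output is $CN(h)$.

Attention is multi-head softmax attention, with or without a causal mask and rotary positions. On a one-token input it is a linear map $M_l$. The query, key and value matrices, the *gate* matrix $G_l$, and $U_l$ *read* the stream. The attention output matrix and $D_l$ *write* to it. We denote all weights by $\theta$ and the pre-trained weights by $\theta_0$.

**LoRA.** A LoRA with ranks $\rho=(\rho_1,\dots,\rho_L)$ adds an update of rank at most $\rho_l$ to each matrix of block $l$. Unless stated otherwise, we also let it train $E$ and $C$ freely, which strengthens our lower bounds.

**ReFT.** As in [7], the intervention bias is zero. A rank-$r$ ReFT $T=(T_1,\dots,T_L)$ applies $h\leftarrow T_lh$ after block $l$ at every position. Here $T_l$ is invertible and $\operatorname{rank}(T_l-I)\le r$, with $1\le r<d$. This covers DiReFT, $T_l=I+BA$, and LoReFT, $T_l=I+R^\top(W-R)$ with $RR^\top=I$. For example, LoReFT with $W=-R$ is orthogonal. We set
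$$P_0=I,\qquad P_l=T_l\cdots T_1.$$
The resulting model is $F_{\theta,T}$, and $F_\theta$ is the model without interventions.

**Problem formulation.** A model *reproduces* another if their outputs agree on all inputs. Our impossibility results use only one-token inputs, and by analyticity any open set of these suffices. To measure approximate merging on a finite dataset $\mathcal D$, we use
$$f_T(\theta)=\frac1{|\mathcal D|}\sum_{X\in\mathcal D}\|F_\theta(X)-F_{\theta_0,T}(X)\|_F^2.\tag{2}$$
ReFT attains zero loss on this task. We write $f_T^*(\rho)$ for the infimum of $f_T$ over all LoRA updates with ranks $\rho$.

## 3. Merging ReFT into LoRA

We start with two conditions on the pre-trained model. Neither involves $T$, so the interventions may be chosen after the model is given.

**Assumption 1** *$E$ and $C$ have rank $d$. The $Lm$ rows of $G_1,\dots,G_L$ have distinct nonzero norms. No row of any $U_l$ and no column of any $D_l$ is zero.*

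Let $G\in\mathbb R^{Lm\times d}$ stack the gate matrices. A *signed selection* is an $m\times Lm$ matrix whose rows are distinct standard basis vectors, each multiplied by a sign. Let $Z_l$ select block $l$, so that $Z_lG=G_l$.

**Assumption 2** *Any $d$ rows of $G$ are independent. Whenever a signed selection $\Sigma$ satisfies $\operatorname{rank}[G_l,\Sigma G]<3d/2$, there is a sign $\eta$ such that $\Sigma$ and $\eta Z_l$ coincide in at least $d$ rows.*

Assumption 2 prevents LoRA from saving rank by exchanging neurons within or across layers.

**Lemma 1** *If $m\ge2d$, Assumptions 1 and 2 hold for almost every $\theta_0$.*

**Theorem 2** *Let Assumption 1 hold.*

1. *$F_{\theta_0,T}$ is reproduced by a model of the form (1) without interventions, of some depth and widths, if and only if every $T_l$ is orthogonal.*
2. *There are arbitrarily small rank-one LoRA updates of $\theta_0$ that are not reproduced by $F_{\theta_0,T}$ for any matrices $T_1,\dots,T_L$.*

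Thus a generic rank-one ReFT lies beyond the reach of full fine-tuning. For the interventions that can be merged, the next result gives the exact cost.

**Theorem 3** *Let Assumptions 1 and 2 hold, let $6rL\le d$, and let $T$ be an orthogonal rank-$r$ ReFT. For any $\rho$, the following are equivalent:*

a) *A LoRA with ranks $\rho$ reproduces $F_{\theta_0,T}$.*

b) *Some $F_{\theta'}$ with $\operatorname{rank}(G_l'-G_l)\le\rho_l$ for all $l$, and all other weights unrestricted, reproduces $F_{\theta_0,T}$.*

c) *There is an orthogonal matrix $S$ with $\operatorname{rank}(P_{l-1}-S)\le\rho_l$ for all $l$.*

*If the embedding is frozen, the equivalence holds with $S=I$.*

**Corollary 4** *In the setting of Theorem 3, the uniform rank $\lceil r(L-1)/2\rceil$ always suffices. Suppose that the subspaces $\operatorname{im}(T_l-I)$, $l<L$, have dimension $r$ and are independent. Then every LoRA that reproduces $F_{\theta_0,T}$ satisfies*
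$$\max_l\rho_l\ge\Big\lceil\frac{r(L-1)}2\Big\rceil,\qquad\sum_l\rho_l\ge r\Big\lfloor\frac{L^2}4\Big\rfloor,\tag{3}$$
*and a single LoRA attains both bounds. With a frozen embedding, the least rank of block $l$ is $r(l-1)$.*

**Rank vs. depth.** Each intervention changes the frame in which all later blocks see the stream. LoRA must account for the accumulated change in every block, and it can choose only one global frame $S$.

Take the dimensions of Llama-2-7B ($d=4096$, $m=11008$, $L=32$) and $r=8$. DiReFT then has about 2.1 million parameters. Reproducing an orthogonal ReFT as in Corollary 4 takes uniform LoRA rank 124. Under any allocation of ranks, it takes at least 30.9 million parameters in the gate adapters alone.

We next turn to approximate merging. Let $\sigma_i(\cdot)$ denote the $i$-th largest singular value, and define
$$\mathcal E(T,\rho)=\sum_{l=1}^L\|T_l^\top T_l-I\|_F^2+\min_{S^\top S=I}\ \sum_{l=1}^L\sum_{i>\rho_l}\sigma_i^2(P_{l-1}-S).\tag{4}$$
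Let $p$ be the total number of matrix entries in $(\theta,T)$.

**Theorem 5** *Let $m\ge2d$. Let $\mathcal D$ contain $n>2p$ one-token inputs, forming a tuple outside a null set that depends only on the architecture and $n$. For almost every $\theta_0$ there are $\kappa,K,\delta>0$ such that*
$$\kappa\,\mathcal E(T,\rho)\le f_T^*(\rho)\le K\,\mathcal E(T,\rho)\tag{5}$$
*for every ReFT with $\max_l\|T_l-I\|_F\le\delta$ and every $\rho$ with $\max_l\rho_l<d/2$. The lower bound persists when only the gate updates are rank-constrained. Under full fine-tuning, it persists with the second term of (4) removed.*

**Convergence error.** A stationarity bound such as that of [7] does not identify the loss at which training stops. Theorem 5 shows that the best achievable loss differs between the two instances of MeFT.

Consider ReFTs $T_l=I+t\Omega_l+O(t^2)$ as $t\to0$, for which the pre-trained loss is $O(t^2)$.

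- If some $\Omega_l$ is not skew-symmetric, the first term of (4) has order $t^2$.
- If the $\Omega_l$, $l<L$, are skew-symmetric of rank $r$ with independent ranges, their sum has rank $r(L-1)$. The second term of (4) is at least $\frac12\sum_{i>\rho_1+\rho_L}\sigma_i^2(P_{L-1}-I)$. This has order $t^2$ when $\rho_1+\rho_L<r(L-1)$.

In both cases LoRA retains a fixed fraction of the initial loss, whatever the optimizer and however large the adapters become.

**Scope.** The lower bounds concern continuous inputs, and we do not prove them for one-hot tokens alone. Theorem 5 is local in $T$ and needs a large dataset. Its constants depend on the model and data and are not explicit, so it does not predict the size of the gap on a benchmark.

## References

[1] D. Adila, J. Cooper, A. Yun, A. Trost, and F. Sala. Weight updates as activation shifts: A principled framework for steering. arXiv:2603.00425, 2026.

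[2] S. Ashkboos, M. L. Croci, M. Gennari do Nascimento, T. Hoefler, and J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*, 2024.

[3] Extracting parameters from deep Transformers. arXiv:2612.10685, 2026.

[4] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

[5] F. Gröger, S. Wen, and M. Brbić. On potentiality and actuality of foundation models. arXiv:2611.32991, 2026.

[6] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

[7] Z. Jiang, N. Saadati, A. Balu, M. Pham, J. R. Waite, N. Saleem, C. Hegde, and S. Sarkar. A unified convergence theory for large language model efficient fine-tuning. *OPT Workshop*, 2024.

[8] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

[9] X. Li, Z. Sha, C. Yang, and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

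[10] E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

[11] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.

[13] Z. Wu et al. ReFT: Representation finetuning for language models. arXiv:2404.03592, 2024.

[14] Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

## Appendix A. Additional Analysis

### A.1. Methodology comparison

Table 1: Comparisons between weight and representation fine-tuning

| Work | Object | Conclusion |
|---|---|---|
| MeFT [7] | Update rule | Same formula with $W_0=I$ |
| Li et al. [9] | One matrix, local rewrites | Sufficient merge rules and local obstructions |
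| Adila et al. [1] | One block | First-order relation, and separation for fixed features |
| This work | Whole Transformer | Merge criterion, exact ranks, two-sided loss bound |

### A.2. Related Works

**LoRA and ReFT.** Besides the works in Table 1, Zeng and Lee [14] give ranks that suffice for LoRA to represent a target network, using Transformers without skip connections. Gröger et al. [5] use the scale invariance of RMSNorm to compare shift adapters with attention updates within a block.

**Rotations of the residual stream.** SliceGPT [2] showed that orthogonal maps pass through RMSNorm, and that changing the map between blocks places a matrix in the skip connection. Construction (8) below is that observation read backwards. Our contribution is that it is the only case in which merging is possible, and that its ranks are optimal.

**Identifiability.** Konda [8] proves identifiability of Llama-type decoders up to symmetries by studying inputs of large norm, and [3] recovers their weights from chosen inputs. We use the same large-norm limit, and relation (9) below is a weak form of such identifiability that we do not claim as new. We additionally need models with interventions, whose layers normalize by different quadratic forms, as well as an infinitesimal version. Separating neurons by their complex poles goes back to Fefferman [4]. The sampling argument in A.7 follows Sontag [10].

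### A.3. Auxiliary Lemmas

Let $\mathcal R$ be the ring of functions on $\mathbb R^d\setminus\{0\}$ generated by the polynomials and the functions $q^{-1/2}$, where $q$ ranges over positive definite quadratic forms. A *gate function* is $z(x)=w^\top x/\sqrt{q(x)}$ with $w\ne0$.

Since $d\ge2$, every such $q$ is irreducible over $\mathbb R$. Hence **gate functions that are equal up to sign have proportional forms**, because $(w^\top x)^2q'=(w'^\top x)^2q$ forces $q$ to divide $q'$.

**Lemma 6** *Let $z_1,z_2,\dots$ be finitely many gate functions, no two equal up to sign. If*
$$a_0+\sum_j\big[a_j\tanh(z_j/2)+b_j\tanh^2(z_j/2)\big]=0$$
*with coefficients in $\mathcal R$, then $a_j=b_j=0$ for all $j\ge1$.*

**Proof** Discard the indices with $a_j=b_j=0$, and suppose that some remain. Choose $x_0\neq0$ at which none of the nonzero analytic functions among $z_j$, $z_j\pm z_{j'}$, $a_j$, $b_j$ vanishes. Restrict to a line $x_0+tx_1$ that misses the origin. Each quadratic form becomes a real quadratic in $t$ with two nonreal roots. Moreover, $z_j=\ell_j/\sqrt{q_j}$ with $\ell_j$ real, affine and nonzero.

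Renumber so that $z_1$ has the largest modulus among the $z_j$ proportional to it on this line. Every other such $z_j$ equals $c_jz_1$ with $0<|c_j|<1$.

Let $t_0$ be a root of $q_1$. Continue the identity meromorphically to a punctured neighborhood of $t_0$, along a path avoiding the roots of all the forms, and substitute $t=t_0+\omega^2$. All coefficients and all $z_j$ become meromorphic at $\omega=0$. Since $\ell_1(t_0)\ne0$, the function $z_1$ has a simple pole there. For all large primes $k$ we can thus choose $\omega_k\to0$ with $z_1(\omega_k)=k\pi\mathrm i$. These points are poles of $\tanh(z_1/2)$.

We claim that, for large $k$, no other $\tanh(z_j/2)$ has a pole at $\omega_k$.

- If $q_j(t_0)\ne0$, this function is meromorphic at $\omega=0$, so its poles do not accumulate there.
- If $q_j(t_0)=0$, then $q_j$ is proportional to $q_1$ on the line, and $z_j/z_1$ is a real multiple of $\ell_j/\ell_1$. A common pole makes this ratio an odd integer divided by $k$. A nonconstant real Möbius function is nonreal at nonreal $t$, so the ratio must be one of the constants $c_j$. But $kc_j$ is an integer for at most one prime $k$.

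It follows that $a_1\tanh(z_1/2)+b_1\tanh^2(z_1/2)$ is holomorphic at $\omega_k$ for all large $k$. A nonzero meromorphic germ is finite and nonzero at these points for large $k$. Comparing pole orders gives $b_1\equiv0$ and then $a_1\equiv0$ on the line, contradicting the choice of $x_0$. ■

**Large inputs.** Fix $J\in\mathbb R^{v\times d}$ and feed a model the single token $Jx/s$, where $x\ne0$ and $s>0$. Put $H_l=P_lEJ$, and suppose that $H_L$ is injective. Then every $H_l$ is injective, and we set $\nu_l=H_lx/\|H_lx\|$.

We have $N(h)=sh/\sqrt{\|sh\|^2+\varepsilon s^2}$, and each branch adds $s$ times a function of $N(h)$ to the rescaled stream $sh$. The output therefore extends to $s=0$, jointly analytically in $(s,\theta,T)$. Its first two Taylor coefficients in $s$ are $F^{(0)}=C\nu_L$ and
$$F^{(1)}=\frac{C(I-\nu_L\nu_L^\top)}{\|H_Lx\|}\sum_{l=1}^LT_L\cdots T_l\Big(M_l\nu_{l-1}+D_l\big[\phi(G_l\nu_{l-1})\odot U_l\nu_{l-1}\big]\Big).$$

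Let neuron $j$ of block $l$ have gate row $g_j^\top$, row $u_j^\top$ in $U_l$, and column $d_j$ in $D_l$. Since $\phi(z)=\frac z2(1+\tanh\frac z2)$, we obtain
$$F^{(1)}=a_0+\sum_ja_j\tanh(z_j/2),\qquad z_j=g_j^\top\nu_{l-1},\tag{6}$$
where all coefficients have entries in $\mathcal R$ and
$$a_j=\frac{z_j\,u_j^\top\nu_{l-1}}{2\|H_Lx\|}\;C(I-\nu_L\nu_L^\top)T_L\cdots T_l\,d_j.\tag{7}$$

Suppose that Assumption 1 holds, $EJ=I$, and all $T_l$ are invertible. Then $a_j\not\equiv0$ and $\max_x|z_j|=\|g_j\|$. In particular, no two $z_j$ are equal up to sign.

**Lemma 7** *Let $\theta$ satisfy Assumption 1, let all $T_l$ be invertible, and let $EJ=I$. Let a second model, of any size and with arbitrary linear interventions, agree with $F_{\theta,T}$ on one-token inputs. Denote its final matrix $P'_{L'}E'J$ by $H'$, and suppose that $H'\ne0$. Then $\|H'x\|=\lambda\|P_Lx\|$ for some $\lambda>0$, and every $z_j$ equals a gate function of the second model up to sign.*

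*The condition $H'\ne0$ is automatic if the second model has no interventions.*

**Proof** Branch outputs are bounded, so the final stream of the second model is $H'x/s+O(1)$. Letting $s\to0$ gives
$$\frac{CP_Lx}{\|P_Lx\|}=\frac{C'H'x}{\|H'x\|}\qquad\text{for }x\notin\ker H'.$$
The map $CP_L$ is injective, and by continuity $C'H'x$ is a multiple of $CP_Lx$ for every $x$. Hence $C'H'=\lambda CP_L$ for a constant $\lambda$. The display then gives $\|H'x\|=\lambda\|P_Lx\|$ with $\lambda>0$, first on a dense set and then everywhere.

Thus $H'$ is injective, and (6) holds for both models. Subtract the two expansions and collect gate functions that agree up to sign. An unmatched $z_j$ would keep its nonzero coefficient $a_j$, contradicting Lemma 6.

Finally, a model without interventions and with $E'J=0$ outputs zero on all these inputs, whereas $F^{(0)}\ne0$. ■

### A.4. Proof for Lemma 1

**Proof** Assumption 1 and the independence of any $d$ rows exclude only proper algebraic sets. There are finitely many pairs $(l,\Sigma)$, so we may fix one.

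Let $y,y'\in\mathbb R^d$ with $y'\ne\pm y$. We claim that the linear map $G\mapsto Z_lGy-\Sigma Gy'$ is onto $\mathbb R^m$. A vector $c\ne0$ orthogonal to its image would satisfy
$$(Z_l^\top c)y^\top=(\Sigma^\top c)y'^\top.$$
Since $\|Z_l^\top c\|=\|\Sigma^\top c\|=\|c\|$, this forces $y'=\pm y$, proving the claim.

Consequently, the triples $(G,y,y')$ with $\|(y,y')\|=1$, $y'\ne\pm y$ and $G_ly=\Sigma Gy'$ form a manifold of dimension $Lmd+2d-1-m<Lmd$. Its projection to $G$ is a null set.

For almost every $G$, the subspace $\mathcal K=\{(y,y'):G_ly=\Sigma Gy'\}$ therefore lies in $\{y'=y\}\cup\{y'=-y\}$. Being a subspace, it lies in $\{y'=\eta y\}$ for one sign $\eta$. For almost every $G$ we also have
$$\operatorname{rank}\big((Z_l\pm\Sigma)G\big)=\min\{d,\operatorname{rank}(Z_l\pm\Sigma)\}.$$

If $\operatorname{rank}[G_l,\Sigma G]<3d/2$, then $\dim\mathcal K>d/2$, and so $\operatorname{rank}(Z_l-\eta\Sigma)<d/2$. Each column of $Z_l-\eta\Sigma$ has at most two nonzero entries, and a basis chosen among its columns must meet every nonzero row. There are thus fewer than $d$ nonzero rows, which leaves at least $m-d\ge d$ zero rows. ■

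### A.5. Proof for Theorem 2

**Proof** *Part 1, sufficiency.* Let all $T_l$ be orthogonal. Take any orthogonal $S$ and put $Q_l=P_{l-1}S^\top$. Define $\theta^{T,S}$ from $\theta_0$ by
$$E\mapsto SE,\qquad C\mapsto CQ_{L+1},\qquad W\mapsto\begin{cases}WQ_l,&W\text{ reads in block }l,\\ Q_l^\top W,&W\text{ writes in block }l.\end{cases}\tag{8}$$
The map $N$ commutes with orthogonal matrices, and $Q_{l+1}^\top T_l=Q_l^\top$. By induction, throughout block $l$ and at every position, the stream of $F_{\theta^{T,S}}$ is $Q_l^\top$ times the stream of $F_{\theta_0,T}$. The outputs therefore agree.

*Part 1, necessity.* In a model without interventions, all gate functions have the same quadratic form $\|H'x\|^2$. By Lemma 7, this form is proportional to $\|P_Lx\|^2$. Matching a gate of block $l$ shows that it is also proportional to $\|P_{l-1}x\|^2$.

Since $P_0=I$, every $P_l$ is a scalar multiple of an orthogonal matrix, and so is every $T_l=P_lP_{l-1}^{-1}$. As $r<d$, the matrix $T_l$ fixes a nonzero vector. It is therefore orthogonal.

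*Part 2.* Multiply one gate row $g^\top$ by $1+t$, with $t>0$ so small that $(1+t)\|g\|$ is not among the original row norms. The resulting $\theta$ is a rank-one update and satisfies Assumption 1.

Suppose that $F_{\theta_0,T}$ reproduces $F_\theta$. If $P_L=0$, its final stream $h$ stays bounded as $s\to0$, so $\|N(h)\|$ stays away from 1. This is impossible because $CN(h)\to Cx/\|x\|$ and $C$ is injective.

Hence Lemma 7 applies, with $F_\theta$ as the first model. It shows that all $P_l$ are invertible and that some gate function of $F_{\theta_0,T}$ has maximum modulus $(1+t)\|g\|$. These maxima are the original row norms, a contradiction. ■

### A.6. Proofs for Theorem 3 and Corollary 4

We first record a consequence of Lemma 7. Let $\tilde\theta$ satisfy Assumption 1, and let $F_{\theta'}$, of the same size, agree with $F_{\tilde\theta}$ on one-token inputs. Then $S=E'J/\lambda$ is orthogonal, and the gate functions of $\theta'$ are the entries of $G'Sx/\|x\|$. The $Lm$ gate functions of $\tilde\theta$ are distinct up to sign, so the matching is a bijection. There are thus signed selections $\Sigma_l$ with
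$$G_l'S=\Sigma_l\tilde G\qquad\text{for all }l.\tag{9}$$
If the two embeddings are equal, then $S=I$.

**Proof of Theorem 3** Statement a) implies b) by definition. Statement c) implies a) by (8), since $\operatorname{rank}(Q_l-I)=\operatorname{rank}(P_{l-1}-S)$.

Assume b). The common fixed space $\mathcal V$ of the $T_l$ has codimension at most $rL$. If every $\rho_l\ge rL$, then $S=I$ satisfies c). We may therefore assume that $\rho_k<rL$ for some $k$.

Apply (9) to $\tilde\theta=\theta^{T,I}$, which satisfies Assumption 1 and has $\tilde G_l=G_lP_{l-1}$. This gives
$$\operatorname{rank}(\Sigma_l\tilde G-G_lS)\le\rho_l.\tag{10}$$
Call block $l$ *small* if $\rho_l<2rL$. Since $\tilde G-G$ vanishes on $\mathcal V$, a small block satisfies
$$\operatorname{rank}[G_l,\Sigma_lG]\le d+\rho_l+rL<d+3rL\le 3d/2.$$
By Assumption 2, $\Sigma_l$ coincides with $\eta_lZ_l$ on a set $\mathcal I$ of $d$ rows, for some sign $\eta_l$. These rows of the matrix in (10) form $G_l[\mathcal I](\eta_lP_{l-1}-S)$, where the row submatrix $G_l[\mathcal I]$ is invertible. Hence
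$$\operatorname{rank}(\eta_lP_{l-1}-S)\le\rho_l\qquad\text{for every small block }l.\tag{11}$$

Opposite signs for two small blocks $l,l'$ would give $\operatorname{rank}(P_{l-1}+P_{l'-1})<4rL$. This matrix equals $2I$ on $\mathcal V$, which has dimension at least $5rL$. The signs therefore agree, and we absorb the common sign into $S$. Every remaining block satisfies
$$\operatorname{rank}(P_{l-1}-S)\le\operatorname{rank}(P_{l-1}-P_{k-1})+\rho_k<2rL\le\rho_l.$$
This proves c).

With a frozen embedding, (9) holds with $S=I$. Then (11) forces $\eta_l=1$, because $\operatorname{rank}(P_{l-1}+I)\ge5rL$. Conversely, (8) with $S=I$ leaves the embedding unchanged. ■

**Proof of Corollary 4** An orthogonal map of a space of dimension at most $r$ is a product of at most $r$ reflections. Apply this to $T_l$ on the orthogonal complement of its fixed space, and pad with identities. This writes $P_{L-1}$ as a product of $r(L-1)$ factors, each differing from $I$ by rank at most one.

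Let $S$ be the product of the first $j=\lfloor r(L-1)/2\rfloor$ factors, in their order of application. Then
$$\operatorname{rank}(P_{l-1}-S)\le|r(l-1)-j|.$$
The maximum and the sum of these numbers are the right-hand sides of (3).

Now assume that the subspaces are independent, and let $k<l\le L$. The vector $T_{l-1}\cdots T_ky-y$ is a sum of successive increments, one from each $\operatorname{im}(T_i-I)$. It vanishes only if every increment vanishes, that is, only if $T_k,\dots,T_{l-1}$ all fix $y$. Their common fixed space is the orthogonal complement of the sum of these images. Therefore
$$\operatorname{rank}(P_{l-1}-P_{k-1})=r(l-k).$$
Theorem 3 gives $\rho_k+\rho_l\ge r(l-k)$. The pair $(1,L)$ yields the first bound in (3). Summing over the pairs $(k,L+1-k)$ with $k\le L/2$ yields the second. With $S=I$, the least rank of block $l$ is $\operatorname{rank}(P_{l-1}-I)=r(l-1)$. ■

### A.7. Proof for Theorem 5

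**Proof** We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds with constants depending only on $\theta_0$ and $\mathcal D$, and we shrink $\delta$ when needed.

Take polar decompositions $T_l=O_l(I+Y_l)$, with $O_l$ orthogonal and $I+Y_l$ positive definite. Let $\tau(T)^2$ be the second term of (4). By the Eckart–Young theorem, $\tau(T)$ is the distance from $(P_0,\dots,P_{L-1})$ to the set of tuples $(S+X_l)_l$ with $S$ orthogonal and $\operatorname{rank}X_l\le\rho_l$. Hence $|\tau(T)-\tau(O)|\lesssim\|Y\|$, and
$$\sqrt{\mathcal E(T,\rho)}\asymp\|Y\|+\tau(O).\tag{12}$$

**Step 1: the upper bound.** Choose an optimal $S$ for $\tau(O)$. In $\theta^{O,S}$, replace each $Q_l$, $l\le L$, by $I$ plus a best rank-$\rho_l$ approximation of $Q_l-I$. The result is a LoRA with ranks $\rho$, at distance $\lesssim\tau(O)$ from $\theta^{O,S}$.

All these weights lie in a fixed compact set, on which the outputs on $\mathcal D$ are Lipschitz. Replacing $T$ by $O$ changes the labels by $\lesssim\|Y\|$. Together with (12), this proves the upper bound.

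**Step 2: the samples determine the function.** On one-token inputs, the model is analytic and definable in the real exponential field, which is o-minimal [12]. We use the following properties of o-minimal structures [11]:

- Definable sets split into finitely many $C^1$ cells.
- Definable maps are piecewise $C^1$ and admit definable sections over their images.
- Dimension satisfies the fiber formula and does not increase under definable maps.
- The frontier $\overline A\setminus A$ of a nonempty definable set $A$ has smaller dimension than $A$.

Write $\xi=(\theta,T)\in\mathbb R^p$. Consider the two families of functions of one token given by $F_\xi-F_{\xi'}$ and by the directional derivatives $\partial_\xi F_\xi[\dot\xi]$. Each has $2p$ parameters. A nonzero member has a zero set of dimension at most $v-1$. The tuples of $n$ tokens on which some nonzero member vanishes therefore form a set of dimension at most
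$$2p+n(v-1)<nv.$$
This is the excluded null set. Outside it, a member of either family that vanishes on the samples vanishes on all one-token inputs.

**Step 3: the set of all fine-tuned models.** Let $\Psi(\theta,T)$ collect the outputs on the $n$ samples, and put $\Psi(\theta)=\Psi(\theta,I)$. Let $\mathcal M$ be the image of $\theta\mapsto\Psi(\theta)$ over *all* weights, and let $e$ be the maximal rank of its derivative.

The constant rank theorem gives $\dim\mathcal M\ge e$. Differentiating a definable section gives $\dim\mathcal M\le e$. Decompose $\mathcal M$ into cells, and let $\mathcal B$ be the union of the lower-dimensional cells and the frontiers of all cells. Then $\dim\mathcal B<e$, and near each point of $\mathcal M\setminus\mathcal B$, the whole set $\mathcal M$ is a $C^1$ submanifold of dimension $e$.

By analyticity, the derivative has rank $e$ on an open set of full measure. Within that set, $\Psi^{-1}(\mathcal B)$ has empty interior by the constant rank theorem, so it is null by definability.

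Fix $\theta_0$ of rank $e$ outside $\Psi^{-1}(\mathcal B)$ that satisfies Assumptions 1 and 2. Almost every $\theta_0$ qualifies. Near it, $\Psi$ is a submersion onto $\mathcal M$. By the local normal form of a submersion, for $\theta^*$ near $\theta_0$ and $y\in\mathcal M$ near $\Psi(\theta_0)$, there is $\tilde\theta$ with
$$\Psi(\tilde\theta)=y,\qquad\|\tilde\theta-\theta^*\|\lesssim\|y-\Psi(\theta^*)\|.\tag{13}$$

**Step 4: the orthogonal part.** Let $\theta'$ be any weights with $\operatorname{rank}(G_l'-G_l)\le\rho_l$ for all $l$. We claim that
$$\tau(O)\lesssim\gamma:=\|\Psi(\theta')-\Psi(\theta_0,O)\|.\tag{14}$$
As $\tau(O)$ is bounded, we may assume that $\gamma$ is below a small constant.

Apply (13) with $\theta^*=\theta^{O,I}$ and $y=\Psi(\theta')$. The resulting $\tilde\theta$ is close to $\theta_0$, so it satisfies the open Assumption 1. By Step 2, it agrees with $\theta'$ on all one-token inputs. Thus (9) and (10) hold, and
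$$\operatorname{rank}[G_l,\Sigma_l\tilde G]\le d+\rho_l<3d/2.$$
A sufficiently small perturbation cannot lower the rank of a fixed matrix, and there are finitely many signed selections. Hence $\operatorname{rank}[G_l,\Sigma_lG]<3d/2$ as well.

Assumption 2 supplies signs $\eta_l$ and sets $\mathcal I_l$ of $d$ rows. Put $\tilde P_l=G_l[\mathcal I_l]^{-1}\tilde G_l[\mathcal I_l]$. From (10) and (13),
$$\operatorname{rank}(\eta_l\tilde P_l-S)\le\rho_l,\qquad\|\tilde P_l-O_{l-1}\cdots O_1\|\lesssim\gamma.$$
The signs agree, because $\tilde P_l+\tilde P_k$ is close to $2I$ and so has rank $d>\rho_l+\rho_k$. Absorbing the common sign into $S$ proves (14).

**Step 5: the symmetric part.** We claim that
$$\|Y\|\lesssim\operatorname{dist}\big(\Psi(\theta_0,T),\mathcal M\big).\tag{15}$$
For a tuple $Y$ of symmetric matrices, let $\Lambda Y$ be the component of $\partial_T\Psi(\theta_0,I)[Y]$ normal to $\mathcal M$. We first show that $\Lambda Y=0$ forces each $Y_l$ to be scalar.

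If $\Lambda Y=0$, there is a direction $\dot\theta$ such that the derivative of $\Psi$ along $(\dot\theta,Y)$ vanishes. By Step 2, this derivative vanishes on all one-token inputs. Fix $J$ with $EJ=I$ at $\theta_0$. By joint analyticity, the derivatives of $F^{(0)}$ and $F^{(1)}$ vanish too. We denote derivatives by dots, and set $q_l=\|H_lx\|^2$, which equals $\|x\|^2$ at the base point.

Differentiating $F^{(0)}=CH_Lx/\sqrt{q_L}$ gives
$$2\|x\|^2(\dot C+C\dot H_L)x=\dot q_L\,Cx.$$
By irreducibility, $\dot q_L$ is a multiple of $\|x\|^2$.

In the derivative of (6), the coefficient of $\tanh^2(z_j/2)$ is $-a_j\dot z_j/2$. Lemma 6 and $a_j\not\equiv0$ give $\dot z_j=0$. Writing $z_j=w^\top x/\sqrt{q_{l-1}}$, this reads
$$2\|x\|^2\,\dot w^\top x=\dot q_{l-1}\,w^\top x.$$
Thus $\dot q_0,\dots,\dot q_L$ are all multiples of $\|x\|^2$. Since $\dot q_l-\dot q_{l-1}=2x^\top Y_lx$, every $Y_l$ is scalar.

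For a ReFT, each $T_l$ fixes a unit vector, so its polar part satisfies $\lambda_{\min}(Y_l)\le0\le\lambda_{\max}(Y_l)$. These inequalities define a closed cone that contains no nonzero tuple of scalar matrices. By compactness of its unit sphere, $\|\Lambda Y\|\gtrsim\|Y\|$ on the cone.

Near $\Psi(\theta_0)$, write $\mathcal M$ as the zero set of a $C^1$ map $\Gamma$ whose derivative at that point is the normal projection. By (8), $\Gamma(\Psi(\theta_0,O))=0$. Integrating along $O_l(I+tY_l)$, $0\le t\le1$, gives
$$\big\|\Gamma(\Psi(\theta_0,T))-\Lambda Y\big\|=o(1)\,\|Y\|\qquad\text{uniformly as }\delta\to0.$$
The map $\Gamma$ is locally Lipschitz and vanishes on $\mathcal M$. Points of $\mathcal M$ outside a fixed neighborhood of $\Psi(\theta_0)$ stay at a distance bounded below. This proves (15), and with it the statement on full fine-tuning.

**Step 6: conclusion.** For $\theta'$ as in Step 4, put $\beta=\|\Psi(\theta')-\Psi(\theta_0,T)\|$. By (15), $\|Y\|\lesssim\beta$. By (14),
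$$\tau(O)\lesssim\beta+\|Y\|\lesssim\beta.$$
Since $f_T(\theta')\ge\beta^2/|\mathcal D|$, relation (12) yields the lower bound in (5). ■
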